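# A short proof that d+1 hidden units approximate a quadratic discriminant function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ito and Srinivasan stated that a three layered network with $d+1$ hidden units approximates a quadratic polynomial on $\mathbf R^d$ in the $L^2$-norm of a probability measure. We prove this by one explicit formula and one application of dominated convergence. The networks do not depend on the measure, and the derivatives of the activation function need not be bounded. The printed statement requires two corrections, both implicit in its original proof. Counterexamples show that it is false without either of them.

## 1. Introduction

For two categories $\omega_1,\omega_2$, the Bayes rule is determined by the sign of
$$g(x)=\log\frac{P(\omega_1|x)}{P(\omega_2|x)},\qquad x\in\mathbf R^d,$$
and $P(\omega_1|x)=\sigma(g(x))$ with $\sigma(t)=(1+e^{-t})^{-1}$. For normally distributed categories, $g$ is quadratic. In that case Funahashi [2] approximated $\sigma(g)$ with $2d$ hidden units. Ito and Srinivasan [6, Theorem 2] lowered the number to $d+1$, or to two for affine $g$, and approximated $g$ itself in mean square on the whole space.

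This note gives a shorter proof of their theorem. The proof consists of Lemma 1 and Theorem 2, and uses only Taylor's formula at one point and dominated convergence. The corrections to the statement are described in Section 2.2. The longer counterexample is in Section 3.3, and the proof does not depend on it.

## 2. Discriminant functions and networks

A *network with $k$ units* and activation function $h$ is a function
$$t_0+\sum_{i=1}^k a_i\,h(w_i\cdot x+t_i),\qquad w_i\in\mathbf R^d,\quad a_i,t_i\in\mathbf R. \tag{1}$$
The letter $p$ denotes a probability measure on $\mathbf R^d$. By diagonalizing its quadratic part, any polynomial of degree at most two can be written as
$$Q=u_0+\sum_{i=1}^d c_iu_i^2,\qquad u_0,\dots,u_d\ \text{affine}, \tag{2}$$
where we take $u_i=0$ for an absent term.

### 2.1. Work of Ruck et al., Funahashi and others

Ruck et al. [10] showed that the mean square error against the category labels differs by a constant from the squared $L^2(p)$-distance to the a posteriori probability. This explains the choice of norm. Funahashi [2] spent two units on each square and worked on compact sets.

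Extracting Taylor terms of $h$ by rescaling is now a standard device on compact sets; see Rolnick and Tegmark [9] and Kidger and Lyons [8]. For merely continuous non-affine $h$, Chong [1] obtains quadratics on compact sets with $\binom{d+2}{2}$ units.

### 2.2. The theorem of Ito and Srinivasan

Theorem 2 of [6] concerns a bounded nonconstant $h$ and a polynomial $Q\in L^2(p)$. It asserts that $Q$ is an $L^2(p)$-limit of networks with two units if $Q$ is affine and $h\in C^1$, and with $d+1$ units if $Q$ is quadratic and $h\in C^2$. Two points must be corrected.

*The weights.* The statement asks for $|w_i|=1$, but its proof multiplies the $w_i$ by a small factor. This factor is indispensable. For $d=1$, $h=\cos$ and normal $p$, unit weights give only functions in the closed space $\operatorname{span}\{1,\cos x,\sin x\}$, which contains neither $x$ nor $x^2$. We therefore allow any $w_i$, as in (1).

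*The integrability.* The statement assumes $Q\in L^2(p)$, but its proof approximates the terms of (2) separately. It thus uses that, for some decomposition (2),
$$u_0,\ u_1^2,\dots,u_d^2\in L^2(p). \tag{3}$$
We assume exactly this. Proposition 4 shows that $Q\in L^2(p)$ alone is insufficient, for any fixed number of units.

Three ideas below come from [6]: the decomposition (2), the expansion of $h$ at a point where $h'h''\ne0$, and the use of one extra unit for all first order terms. The subject is continued in [5] and [7]. I have not had access to their full texts, so the corrections and comparisons here refer to [6].

## 3. Main Theorem

### 3.1. The activation function on R

**Lemma 1.** *Let $h\in C^2(\mathbf R)$ be bounded and nonconstant. There are constants $\alpha,\beta,b,C$ such that $H(t)=\alpha\,(h(b+\beta t)-h(b))$ has the form $H(t)=t+R(t)$, where*
$$R(t)=t^2+o(t^2)\quad(t\to0),\qquad |R(s+t)|\le C(|s|+t^2)\quad(s,t\in\mathbf R). \tag{4}$$

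**Proof.** There is $b$ with $h'(b)h''(b)\ne0$, since otherwise $(h')^2$ is constant and $h$ is affine. With $\beta=2h'(b)/h''(b)$ and $\alpha=1/(\beta h'(b))$, the first relation is Taylor's formula. Since $H$ is bounded, it follows that $|R(y)|\le M\min(|y|,y^2)$ for some $M$ and all $y$. Now use $|s+t|\le2\max(|s|,|t|)$ and take $C=4M$. ∎

### 3.2. The approximating network

**Theorem 2.** *Let $h$ be bounded and nonconstant.*

(a) *If $h\in C^1(\mathbf R)$ and $Q$ is affine, there are networks $\bar Q_n$ with one unit that converge to $Q$ at every point, and in $L^2(p)$ whenever $Q\in L^2(p)$.*

(b) *If $h\in C^2(\mathbf R)$ and $Q$ is given by (2), there are networks $\bar Q_n$ with $d+1$ units that converge to $Q$ at every point, and in $L^2(p)$ whenever (3) holds.*

**Proof.** (a) Choose $b$ with $h'(b)\neq0$. Then
$$\bar Q_n=\frac{n\,(h(b+Q/n)-h(b))}{h'(b)}\longrightarrow Q$$
at every point. The difference quotients of the bounded function $h$ at $b$ are bounded, so a multiple of $|Q|$ dominates the sequence. Dominated convergence applies.

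(b) Take $H$ from Lemma 1, put $v=\sum_{i=1}^dc_iu_i$, and define the network
$$\bar Q_n=n^2\sum_{i=1}^d c_i\,H\Big(\frac{u_i}{n}\Big)+n^3H\Big(\frac{u_0}{n^3}-\frac{v}{n^2}\Big). \tag{5}$$
Substitute $H(t)=t+R(t)$. The terms $nv$ and $-nv$ cancel, leaving
$$\bar Q_n=u_0+\sum_{i=1}^d c_i\,n^2R\Big(\frac{u_i}{n}\Big)+n^3R\Big(\frac{u_0}{n^3}-\frac{v}{n^2}\Big).$$
By (4), at every point $n^2R(u_i/n)\to u_i^2$ and the last term is $O(1/n)$. Hence $\bar Q_n\to Q$. Again by (4),
$$|\bar Q_n|\le|u_0|+C\Big(\sum_{i=1}^d|c_i|u_i^2+|u_0|+v^2\Big).$$
The right side lies in $L^2(p)$ by (3), so dominated convergence finishes the proof. ∎

**Corollary 3.** *Let $h$ and $Q$ be as in Theorem 2(b).*

(i) *For every $p$, $\sigma(\bar Q_n)\to\sigma(Q)$ in $L^2(p)$. This also holds in case (a).*

(ii) *$Q$ is an $L^2(p)$-limit of networks with $d+1$ units if $\int|x|^4dp<\infty$, or if $Q\in L^2(p)$ and $Q$ is bounded above or below on $\mathbf R^d$.*

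**Proof.** Part (i) is bounded convergence. A finite fourth moment gives (3) at once. If $Q$ is bounded on one side, completing squares gives $Q=c\pm\sum u_i^2$, and (3) follows from $u_i^2\le|Q-c|$. ∎

### 3.3. A counterexample to the printed hypothesis

Take two equally likely categories. In each, let $S$ be standard Cauchy and let $U$ be an independent normal variable of variance one, with mean $1/2$ in $\omega_1$ and $-1/2$ in $\omega_2$. Let $p$ be the overall law of $x=(S,S^2+U)$. It has a smooth positive density, and the log ratio is
$$g(x)=x_2-x_1^2=U\in L^2(p).$$

**Proposition 4.** *Let $h=\cos$. For every $k$, the networks with $k$ units stay at a positive $L^2(p)$-distance from $g$.*

**Proof.** Write $e_w(x)=e^{\mathrm iw\cdot x}$ and $\|f\|_*^2=E|f(S,S^2)|^2$. We claim that there are constants $C_m$ such that every $f=\sum_{j=1}^m\gamma_je_{w_j}$, with $\gamma_j\in\mathbf C$ and $w_j\in\mathbf R^2$, satisfies
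$$|f(0,y)|\le C_m\|f\|_*\qquad(|y|\le1). \tag{6}$$

Granting this, let $N$ be a network with $k$ units. The function $f_u(x)=N(x_1,x_2+u)-u$ is such a sum with $m=2k+1$, and $f_u(0,-u)=N(0)-u$. By (6) and the symmetry of $U$,
$$\|N-g\|_{L^2(p)}^2=E\|f_U\|_*^2\ge C_m^{-2}E\big[(N(0)-U)^2;\,|U|\le1\big]\ge C_m^{-2}E\big[U^2;\,|U|\le1\big]>0.$$

We prove (6) by induction, starting from $C_1=1$. We may assume that the $w_j$ are distinct. For $w=(a,b)$ put $\rho(w)=\max(|a|,|b|^{1/2})$, and set
$$\eta=\min\Big(1,\ \min_{j\ne l}\rho(w_j-w_l)\Big),\qquad T=4m^2/\eta.$$

First we bound the coefficients, using Ingham's idea [4] that separated exponentials are nearly orthogonal under a suitable weight (see [3] for inequalities of this type on curves). Let $G$ be normal with mean zero and variance $T^2$. If $\rho(w)\ge\eta$ and $D=1+4b^2T^4$, the Gaussian integral gives
$$|Ee_w(G,G^2)|^4=D^{-1}e^{-2a^2T^2/D}\le(D+2a^2T^2)^{-1}\le(2m)^{-4}.$$
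Since $e^{-s^2/(2T^2)}\le2T^2/(1+s^2)$, the density of $G$ is at most $3T$ times that of $S$. Therefore
$$3T\|f\|_*^2\ge E|f(G,G^2)|^2\ge\sum|\gamma_j|^2-\frac1{2m}\Big(\sum|\gamma_j|\Big)^2\ge\frac12\sum|\gamma_j|^2,$$
and so $|\gamma_j|\le5m\,\eta^{-1/2}\|f\|_*$. If $\eta=1$, this gives $|f|\le5m^2\|f\|_*$ everywhere.

Otherwise we merge two nearest frequencies, say with $\rho(w_1-w_2)=\eta$. At $(s,s^2)$ we have $|e_{w_1}-e_{w_2}|\le2\min(1,\eta|s|)$, whence
$$\|e_{w_1}-e_{w_2}\|_*^2\le\frac8\pi\int_0^\infty\min(s^{-2},\eta^2)\,ds\le9\eta.$$
Thus $\Delta=\gamma_1(e_{w_1}-e_{w_2})$ satisfies
$$\|\Delta\|_*\le15m\|f\|_*,\qquad|\Delta(0,y)|\le|\gamma_1|\eta^2\le5m\|f\|_*\quad(|y|\le1).$$
The sum $f-\Delta$ has $m-1$ terms. In both cases, (6) follows with $C_m=5m^2+(1+15m)C_{m-1}$. ∎

## 4. Discussions

The proof in [6] establishes two norm approximations on the line by splitting integrals into an interval and a tail. It transfers them to plane waves by projecting $p$. It then approximates in two stages, the second depending on the first. In (5) the scale of the last unit is fixed in advance and the first order terms cancel identically, so none of these steps is needed.

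The shorter argument also gives more. Lemma 1 of [6] assumes bounded derivatives, although the theorem there does not, and Theorem 2 closes this gap, covering for example $h(t)=\sin t^2$. One unit replaces two in the affine case. Moreover, a single sequence serves all admissible $p$, and the a posteriori probability is approximated with no moment condition.

Finally, among activation functions with bounded $h'$, one can say exactly for which $Q$ the printed hypothesis $Q\in L^2(p)$ always suffices. In suitable affine coordinates,
$$Q=c+\sum_{i=1}^r\pm y_i^2+\theta y_{r+1},\qquad\theta\in\{0,1\},$$
with the last term absent if $r=d$. There are three cases.

1. *$Q$ is affine or bounded on one side.* The hypothesis suffices, by Theorem 2(a) and Corollary 3(ii).

2. *$Q=c+y_1^2-y_2^2=c+uv$, with $u,v$ affine.* It again suffices. Put $K(s,t)=H(s+t)-H(s)-H(t)$. For $|s|\le1$ we have $|\partial_sK|\le C'|t|$, because $H'$ is bounded and $H''$ is bounded on $[-2,2]$. Together with $K(0,t)=0$, the symmetry of $K$ and its boundedness, this gives $|K(s,t)|\le C''|st|$ everywhere. The networks $c+\frac12n^2K(u/n,v/n)$ have $3\le d+1$ units and converge to $Q$ by (4) and dominated convergence.

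3. *Either $\theta=1$ and $r\ge1$, or $\theta=0$, $r\ge3$ and both signs occur.* Then $Q$ restricts to $c\pm(x_2-x_1^2)$ on an affine plane. In the second situation, order the terms to begin with $y_1^2-y_2^2$, and set $y_1-y_2=1$ and $y_i=0$ for $i>3$. Placing the measure of Section 3.3 on that plane shows that the hypothesis does not suffice.
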